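# Root-$N$ Inference and a Sharp Smoothness Threshold for A/B Tests under Symmetric Budget Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

When two bidding algorithms are compared in an A/B test, they draw on the same campaign budget, and unequal spending distorts the comparison of their costs. Assuming symmetric interference and a known propensity score, Si, Gultekin, Blanchet and Flores proved a central limit theorem for the weighted average treatment effect. It has rate $N^{-2/5}$ in the number of campaigns and an asymptotic bias. We show that their symmetry assumption makes the interference an odd function of the log spending ratio, and we use this to reach the parametric rate.

We keep their modelling assumptions and drop the known propensity. In its place we require that the spending density and the outcome regression, as Lipschitz functions of the log spending ratio, vary with total spending with Hölder-type exponents $\alpha$ and $\beta$. If $\alpha+\beta>1/2$, our estimator satisfies a centered central limit theorem at rate $N^{-1/2}$. Under known variance bounds and a uniform integrability condition, it is semiparametrically efficient. The threshold is sharp. For $\alpha+\beta<1/2$, with known propensities and bounded conditional second moments, the minimax rate over the Lipschitz class is $N^{-2/(5-2\alpha-2\beta)}$.

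## 1 Introduction

Demand-side platforms evaluate a new bidding algorithm by splitting each campaign's traffic between it and a benchmark. They then compare the cost per click, action, impression or install (CPX). The two groups share one budget and rarely spend equal amounts. Since returns to spending diminish, a group can look better merely because it spent less.

Si et al. [17] correct for this without redesigning the experiment. They keep the campaigns whose log spending ratio $Z$ satisfies $|Z|\le h$, and estimate the effect at $Z=0$ by weighted local linear regression. Their main result, Theorems 2 and 3 of [17], gives a normal limit with bias $O(h^2)$ and variance of order $(Nh)^{-1}$. The resulting rate is $N^{-2/5}$. The result assumes that $\pi_h(w)=\mathbb P(|Z|\le h\mid W=w)$ is known, where $W$ is total spending.

Their model contains more information than this procedure uses. Under their symmetry assumption, the distortion at imbalance $z$ is exactly the negative of the distortion at $-z$. Unbalanced campaigns can therefore be weighted to cancel one another, and the window need not shrink. The difficulty is that the weights depend on the unknown density of $Z$ given $W$, and the cancellation must be accurate to $o(N^{-1/2})$.

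We measure the regularity in $W$ of this density and of the outcome regression by exponents $\alpha$ and $\beta$ (Assumption 2), and write $\gamma=\alpha+\beta$. The case $\gamma=0$ adds nothing to the conditions of [17]. There are three contributions.

(1) For $\gamma>1/2$, we prove a root-$N$ central limit theorem with no bias term and no known propensity, together with a consistent variance estimator (Theorem 1). The bounded variable $W$ may have any distribution, and either exponent may be zero.

(2) For $\gamma>1/2$, under known variance bounds and uniform integrability of the squared errors, we identify the efficiency bound and attain it (Theorem 2).

(3) For $\gamma<1/2$, with known propensities and bounded conditional second moments, we show that the minimax rate over our Lipschitz class is $N^{-2/(5-2\gamma)}$. A uniform root-$N$ rate remains impossible under the second-derivative bound of [17] (Theorem 3).

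Theorem 1 exchanges one hypothesis of [17] for another. Theorem 3 shows that the hypotheses of [17] alone cannot give a uniform root-$N$ rate.

Section 2 sets out the model, and Section 3 constructs the estimator. Section 4 gives the limit theory, Section 5 gives the minimax rates, and Section 6 concludes. The longer proofs are in Appendix A.

### 1.1 Related Work

Basse et al. [3] study how budgets bias auction experiments. Liu et al. [12] avoid the bias by splitting budgets, and Liao et al. [10] analyze interference among pacing equilibria. We use the unmodified experiment, the estimand and the symmetry assumption of [17], which is the closest earlier work.

The estimand is a weighted dose-response curve evaluated at $z=0$. Doubly robust and debiased estimators with unknown propensity are given in [6, 9, 18]. The fastest rates we know for this problem under Hölder smoothness come from the higher-order estimators of Bonvini and Kennedy [4] and Zhang et al. [21]. In those models, with $s$ derivatives in the dose, no method can beat the regression rate $N^{-s/(2s+1)}$. We go below this rate by using a symmetry that those models do not have. Swapping arguments is a familiar device in panel data [1, 7], but we know of no earlier root-$N$ result for the present model.

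Our score is of augmented inverse-weighting type [15]. Training undersmoothed nuisance estimators on separate samples is due to Newey and Robins [14]; see also McClean et al. [13]. For isotropic Hölder classes in $d$ dimensions, root-$N$ estimation of the usual doubly robust functionals has threshold $\alpha+\beta=d/2$ [11, 13, 16]. Our nuisance functions have two arguments. To reach threshold $1/2$ with an unknown design, we combine sparse grids [5] with repeated fitting of residuals [19].

The lower bound uses random-sign mixtures, as in [8, 16]. Bumps whose squares sum to one, and the count over connected components, appear in Aronow and Lopatto [2]. Here we arrange the bumps over dyadic scales of $|Z|$.

## 2 Preliminaries on A/B Tests with Budget Interference

We observe $N$ i.i.d. campaigns. A campaign has characteristics $X$ and positive spending amounts $S^{\rm test},S^{\rm control}$. Put
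$$Y=\log\frac{\mathrm{CPX}^{\rm test}}{\mathrm{CPX}^{\rm control}},\qquad Z=\log\frac{S^{\rm test}}{S^{\rm control}},\qquad W=S^{\rm test}+S^{\rm control}.$$
As in [17], $W$ is bounded, and we choose units so that $W\le1$. Let $\mu^{\rm test}(s_1,s_2,x)$ and $\mu^{\rm control}(s_1,s_2,x)$ be the expected log-CPX of the two groups given $(S^{\rm test},S^{\rm control},X)=(s_1,s_2,x)$. Assumptions 2–4 of [17] are as follows, with all bounds read in absolute value.

* **(S1)** $\mu^{\rm test}(s_1,s_2,x)-\mu^{\rm control}(s_2,s_1,x)=\Delta(x)$ for all $s_1,s_2$.
* **(S2)** The map $\delta\mapsto(\mu^{\rm test}-\mu^{\rm control})(e^\delta s,s,x)$ is $C^2$. Its second derivative, and its value and slope at zero, are uniformly bounded. The residual $Y-\mathbb E[Y\mid Z,W,X]$ has finite variance.
* **(S3)** $X\perp\!\!\!\perp Z\mid W$. Near zero, $Z$ given $W=w$ has a $C^1$ density $f(z\mid w)$ with uniformly bounded derivative, and $\inf_wf(0\mid w)>0$.

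The target is
$$\Delta_{\rm WATE}=\frac{\mathbb E[W\Delta(X)]}{\mathbb E[W]}=\frac{\mathbb E[W\tau(W)]}{\mathbb E[W]},\qquad \tau(w)=\mathbb E[\Delta(X)\mid W=w].$$
Write $m(z,w)=\mathbb E[Y\mid Z=z,W=w]$.

**Lemma 1** (Reflection)**.** *Under (S1)–(S3),*
$$m(z,w)=\tau(w)+a(z,w),\qquad a(-z,w)=-a(z,w).\tag{1}$$
*Uniformly in $w$, the function $a(\cdot,w)$ is Lipschitz on bounded intervals, and $a(z,w)=za'(0,w)+O(z^2)$.*

*Proof.* Let $G(s_1,s_2,x)=\mu^{\rm test}(s_1,s_2,x)-\mu^{\rm test}(s_2,s_1,x)$. By (S1),
$$(\mu^{\rm test}-\mu^{\rm control})(s_1,s_2,x)=\Delta(x)+G(s_1,s_2,x).$$
We have $s_1=w/(1+e^{-z})$ and $s_2=w/(1+e^z)$. Changing the sign of $z$ exchanges these amounts, and so changes the sign of $G$. By (S3), the law of $X$ given $(Z,W)$ does not depend on $Z$. Integrating over $X$ proves (1).

By (S2), $|\partial G/\partial\log s_1|\le C(1+|z|)$. Antisymmetry gives the same bound for $s_2$. Changing one argument at a time proves the Lipschitz property.

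Finally, write $G(e^\delta s,s,x)=\delta G_1(s,x)+O(\delta^2)$. By antisymmetry this also equals $\delta G_1(e^\delta s,x)+O(\delta^2)$. Hence $G_1$ is uniformly Lipschitz in $\log s$, and $a(z,w)=z\,\mathbb E[G_1(w/2,X)\mid W=w]+O(z^2)$. ∎

Fix any window $[-H,H]$ on which $f$ is uniformly Lipschitz and bounded away from zero. One exists by (S3), and $f$ is bounded above there because its integral is at most one. Rescale $Z$ so that $H=1$.

On the window, let $\|\phi\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant. This norm is submultiplicative. By Lemma 1, (S1)–(S3) imply the following assumption for some $L$.

**Assumption 1.** *Identity (1) holds for $|z|\le1$, and for almost every $w$,*
$$f(\cdot\mid w)\ge1/L,\qquad \|f(\cdot\mid w)\|_{\rm Lip}\le L,\qquad\|m(\cdot,w)\|_{\rm Lip}\le L.$$
*Also $\mathbb E[W]\ge1/L$ and $\mathbb E[Y^2\mathbb I\{|Z|\le1\}]<\infty$.*

**Assumption 2.** *There is a nondecreasing $\Lambda:(0,1]\to[0,1]$ such that, for $w,w'$ in a set of probability one,*
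$$\|f(\cdot\mid w)-f(\cdot\mid w')\|_{\rm Lip}\le2L|\Lambda(w)-\Lambda(w')|^\alpha,$$
$$\|m(\cdot,w)-m(\cdot,w')\|_{\rm Lip}\le2L|\Lambda(w)-\Lambda(w')|^\beta.$$

The function $\Lambda$ is unknown. We set $0^0=1$, so an exponent of zero imposes nothing. Lowering an exponent weakens the assumption, so we take $\alpha,\beta\ge0$ and $\gamma=\alpha+\beta\le1$ throughout.

The choice $\Lambda(w)=w$ gives Hölder continuity, and exponent one covers bounded variation with jumps. For example, $\gamma=1$ whenever $w\mapsto f(\cdot\mid w)$ has bounded variation in the Lipschitz norm. That case places no new condition on the outcomes.

## 3 The Reflection Algorithm

Call a bounded function $\nu(z,w)$ a *weight* if it is even in $z$ and $\int_{-1}^1\nu(z,w)\,dz=1$. An example is $\nu\equiv1/2$. By (1), $\tau(w)=\int_{-1}^1\nu(z,w)m(z,w)\,dz$.

From now on, set $Y=0$ when $|Z|>1$, and let all functions of $z$ vanish outside the window. With $g=1/f$ on the window, define the score
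$$\psi=\int_{-1}^1(\nu m)(z,W)\,dz+(\nu g)(Z,W)\{Y-m(Z,W)\}.\tag{2}$$
Then $\mathbb E[\psi\mid W]=\tau(W)$. We first prepare the samples and then estimate $m$ and $g$.

### 3.1 Sample Splitting

Let $F$ be the distribution function of $W$, and draw $U$ uniformly from $[F(W-),F(W)]$, independently of everything else given $W$. Then $U$ is uniform on $(0,1)$, and $W=w(U)$ for a nondecreasing function $w$. We regard functions of $W$ as functions of $U$. The algorithms use only the ordering of the $U_i$, which is the ordering of the $W_i$ with ties broken at random.

Discard at most two campaigns and form three equal folds. Each serves once as the *evaluation* fold, with the other two as *pilot* and *training* folds. Given an integer $K$, we form blocks and batches.

* **Blocks.** The pilot order statistics with ranks $\lfloor iN/(3K)\rfloor$, $0<i<K$, divide $(0,1)$ into $K$ blocks. Let $\mu$ be the distribution that gives mass $1/K$ to each block and is uniform within blocks.
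* **Batches.** To draw a training campaign, choose a block uniformly at random and take its next unused member of the training fold, in index order. Draw a fixed number of batches of a common size $n$, as large as possible subject to a total of at most $N/24$ draws. If a block runs out, the algorithm returns zero.

### 3.2 Training and Estimation

Fix an integer $M$, and set $b=\lfloor N^{1/(M+2)}\rfloor$ and $K=b^M$. For $1\le j\le M$, merge consecutive blocks into $b^j$ *level-$j$ groups* of equal size. The grid $\mathcal G_j$ is the product of these groups with the partition of $[-1,1]$ into intervals of length $b^{j-M-1}$. As $j$ increases, the grid becomes finer in $u$ and coarser in $z$. Every grid has $2b^{M+1}$ cells.

For a given batch, let $N_C$ be the number of its campaigns in cell $C$. Let $R_j[V]$ equal the batch average of $V$ on each cell of $\mathcal G_j$, and zero on empty cells. Let $\Gamma_j$ equal $(n+1)b^{-M-1}/(N_C+1)$ on each $C\in\mathcal G_j$.

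**Algorithm 1** Reflection estimator

1. **Input:** $\{Y_i,Z_i,W_i\}_{i=1}^N$, the integer $M$ and a weight $\nu$.
2. For each evaluation fold, form the blocks and batches $0,\dots,2M$, and perform steps 3–5. Batch $0$ is reserved for Theorem 2.
3. Set $\hat m_0=0$. For $j=1,\dots,M$, use batch $j$ to compute $\hat m_j=\hat m_{j-1}+R_j[Y-\hat m_{j-1}]$.
4. Set $\hat g_0=0$. For $j=1,\dots,M$, use batch $M+j$ to compute $\hat g_j=\hat g_{j-1}+\Gamma_j-R_j[\hat g_{j-1}]$.
5. On the evaluation fold, compute $\hat\psi_i$ from (2), replacing $m,g$ by $\hat m=\hat m_M$ and $\hat g=\hat g_M$.
6. **Return** $\hat\Delta=\sum_iW_i\hat\psi_i\big/\sum_iW_i$.

## 4 Statistical Test

On the window, let $\sigma^2(z,w)=\operatorname{Var}(Y\mid Z=z,W=w)$ and $v=\sigma^2/f$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold with $\gamma>1/2$. Fix a weight $\nu$ and an integer $M>2/(2\gamma-1)$. Then*
$$\sqrt N\,(\hat\Delta-\Delta_{\rm WATE})\Rightarrow\mathcal N(0,V_\nu),$$
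*where*
$$V_\nu=\frac1{(\mathbb E[W])^2}\,\mathbb E\left[W^2\left\{(\tau(W)-\Delta_{\rm WATE})^2+\int_{-1}^1(\nu^2v)(z,W)\,dz\right\}\right].$$
*Moreover, $N\widehat{\rm se}^2\to V_\nu$ in probability, where $\widehat{\rm se}^2=\sum_iW_i^2(\hat\psi_i-\hat\Delta)^2\big/(\sum_iW_i)^2$.*

If $V_\nu>0$, the interval $\hat\Delta\pm1.96\,\widehat{\rm se}$ therefore has asymptotic coverage $95\%$. It needs neither a shrinking bandwidth nor an allowance for bias. When $\gamma=1$, one may take $M=3$.

We next optimize the weight. Define
$$I(w)=\int_{-1}^1\frac{2\,dz}{v(z,w)+v(-z,w)},\qquad \nu^*(z,w)=\frac{2}{I(w)\{v(z,w)+v(-z,w)\}}.\tag{3}$$
Suppose $0<v_-\le v\le v_+<\infty$ for known constants. From batch $0$ and the grid $\mathcal G_1$, compute
$$\hat f=b^{M+1}N_C/n,\qquad \hat\sigma^2=R_1[Y^2]-R_1[Y]^2.$$
Let $\hat v$ be $\hat\sigma^2/\hat f$ clipped to $[v_-,v_+]$, with $\hat v=v_+$ on empty cells. Substituting $\hat v$ into (3) gives a weight $\hat\nu$.

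**Theorem 2.** *Suppose the conditions of Theorem 1 hold and $v_-\le v\le v_+$. With the weight $\hat\nu$, both conclusions of Theorem 1 hold with variance*
$$V_{\rm eff}=\frac{\mathbb E\big[W^2\{(\tau(W)-\Delta_{\rm WATE})^2+1/I(W)\}\big]}{(\mathbb E[W])^2}.$$
*Suppose further that $\varepsilon=Y-m(Z,W)$ satisfies*
$$\sup_{z,w}\mathbb E[\varepsilon^2\mathbb I\{|\varepsilon|>y\}\mid Z=z,W=w]\to0\quad\text{as }y\to\infty.$$
*Then $\hat\Delta$ is regular, and $V_{\rm eff}$ is the semiparametric efficiency bound, in the model of all laws satisfying Assumptions 1 and 2 with the given $\alpha,\beta$ and some $L,\Lambda$.*

**Remark 1.** Suppose $Z$ is supported on the window and symmetric given $W$, and $\sigma^2$ depends only on $w$. Then $1/I=\sigma^2$. In this case the limiting variance equals that of a perfectly balanced experiment with the same noise.

## 5 Minimax Rates

In this section the estimator is given the propensities $\pi_t(w)$ for all $0<t\le1$. Fix $L\ge4$. Let $\mathcal P_{\alpha,\beta}$ consist of the laws that satisfy Assumptions 1 and 2 with this $L$ and have $\mathbb E[Y^2\mid Z,W]\le L$.

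Write $T=|Z|$ and $A=\operatorname{sign}(Z)$. The function $p(t,w)=\partial_t\pi_t(w)=f(t\mid w)+f(-t\mid w)$ is known, but
$$r(t,w)=\mathbb E[A\mid T=t,W=w]=\frac{f(t\mid w)-f(-t\mid w)}{p(t,w)}$$
is not. Put $q=r/(1-r^2)$ and $e=rq$. Then
$$\mathbb E[1+e-Aq\mid T,W]=1,\qquad\mathbb E[A(1+e-Aq)\mid T,W]=0.\tag{4}$$
Thus weighting by $1+e-Aq$ removes the odd term $A\,a(T,W)$.

Given a bandwidth $h$, let $K$ be the power of two in $(Nh/2,Nh]$. Set $J=\lfloor\frac23\log_2K\rfloor$ and $K_j=K2^{-\lceil3j/2\rceil}$. Equip $[0,h]\times(0,1)$ with the measure $\lambda=h^{-1}dt\otimes\mu$.

Let $D_0$ average over $t$. For $j\ge1$, let $D_j$ be the difference between the operators that average within $2^j$ and within $2^{j-1}$ equal $t$-intervals. Let $B_j$ average over $u$ within $K_j$ equal groups of consecutive blocks. Then $\Pi=\sum_{j=0}^JD_jB_j$ is an orthogonal projection in $L^2(\lambda)$. Writing $\Pi(x,x')$ for its kernel, define on a batch
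$$\hat\Pi[V](x)=\frac1n\sum_i\omega_iV_i\,\Pi\big(x,(T_i,U_i)\big),\qquad\omega=\frac{\mathbb I\{T\le h\}}{h\,p(T,W)}.$$

**Algorithm 2** Local reflection estimator

1. **Input:** the data, the propensities, $h$, $L$ and an integer $k$.
2. For each evaluation fold, form $K$ blocks and $4k$ batches, and perform steps 3–4.
3. Start from $\hat a=\hat e=0$. Repeat the following sequence $k$ times, using a new batch for every update:
$$\hat\tau\leftarrow\hat\Pi[Y-A\hat a],\quad\hat a\leftarrow\hat\Pi[AY-A\hat\tau],\quad\hat q\leftarrow\hat\Pi[A+A\hat e],\quad\hat e\leftarrow\hat\Pi[A\hat q].$$
4. On the evaluation fold, compute
$$\tilde\psi=\frac1h\int_0^h\hat\tau(t,U)\,dt+\omega\,(1+\hat e-A\hat q)(Y-\hat\tau-A\hat a).$$
5. **Return** $\tilde\Delta=\sum_iW_i\tilde\psi_i\big/\sum_iW_i$, clipped to $[-L,L]$.

**Proposition 1.** *Let $\gamma\le1/2$, $h\asymp N^{-\kappa}$ with $0<\kappa<1$, and $k>1/(2\kappa)$. There is $C=C(L,k)$ such that, for large $N$ and every law in $\mathcal P_{\alpha,\beta}$,*
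$$\mathbb E|\tilde\Delta-\Delta_{\rm WATE}|\le C(Nh)^{-1/2}+Ch^2(Nh)^{-\gamma}.$$
*For a fixed law in $\mathcal P_{0,0}$ that arises from (S1)–(S3), the second term can be replaced by $o(h^2)$.*

The last statement removes the order-$h^2$ bias of [17] without any regularity in $w$. Now define the minimax risk
$$\mathcal R_N=\inf_{\check\Delta}\ \sup_{\mathcal P_{\alpha,\beta}}\mathbb E|\check\Delta-\Delta_{\rm WATE}|,$$
where $\check\Delta$ may use the data and the propensities.

**Theorem 3.** *As $N\to\infty$,*
$$\mathcal R_N\asymp\begin{cases}N^{-2/(5-2\gamma)},&0\le\gamma<1/2,\\ N^{-1/2},&1/2<\gamma\le1,\end{cases}$$
*and $\mathcal R_N=N^{-1/2+o(1)}$ for $\gamma=1/2$. For $\gamma>1/2$ the rate is attained without the propensities.*

*For $\gamma<1/2$, the minimax risk is still at least of order $N^{-3/(7-2\gamma)}\gg N^{-1/2}$ when the supremum is restricted to laws arising from (S1)–(S3) with suitable constants independent of $N$.*

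## 6 Conclusion

Symmetric budget interference cancels between campaigns with opposite spending imbalances. When $\alpha+\beta>1/2$, this improves the $N^{-2/5}$ central limit theorem of [17] to a centered root-$N$ theorem with unknown propensity, and the threshold cannot be lowered.

The gain relies on symmetry across the whole window, so it may be more sensitive to violations of (S1) than a local fit is. The results are asymptotic, and we have not tested the algorithms on campaign data. We do not determine the exact order at $\gamma=1/2$, or the minimax rate for $\gamma<1/2$ with unknown propensities.

## Appendix A Proofs

We abbreviate $\Delta_{\rm WATE}$ to $\Delta$ and take $N$ large. Constants in $\lesssim$ depend only on $L$, the number of batches, and upper bounds on $|\nu|$ and $\mathbb E[Y^2]$.

### Appendix A.1 Properties of the Construction in Section 3

Let $Q$ be the law of a campaign when $U\sim\mu$ and the conditional law given $U$ is unchanged.

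**Lemma A1.** *Suppose $N/K$ is at least a positive power of $N$. There are ideal batches which, given the pilot, are i.i.d. from $Q$ and independent of the evaluation fold. With probability $1-O(N^{-1})$, they coincide with the actual batches and every block has length in $[1/(2K),2/K]$.*

*Proof.* Each block consists of $N/(3K)+O(1)$ consecutive uniform spacings of the pilot. By binomial Chernoff bounds, the length condition fails with probability $O(Ke^{-cN/K})$.

Given their block labels, training campaigns are independent draws from the corresponding conditional laws. Extend the list in each block by infinitely many independent draws from its law. Sampling from these extended lists produces the ideal batches.

When the length condition holds, a block's expected supply is at least $N/(6K)$ and its expected demand is at most $N/(24K)$. Chernoff bounds at $N/(12K)$ show that an added draw is used with probability $O(Ke^{-cN/K})$. ∎

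We henceforth use ideal batches and condition on a pilot satisfying the length condition. Thus $1/2\le d\mu/du\le2$. All bounds and limits below are uniform over such pilots.

Until Appendix A.3, inner products and $L^p$ norms refer to $f(z\mid u)\,dz\,\mu(du)$ on the window, and $\|\cdot\|=\|\cdot\|_2$. Let $P_j$ be conditional expectation onto $\mathcal G_j$ under this measure. Every cell satisfies $Q(C)\asymp b^{-M-1}$, so $nQ(C)\gtrsim b$.

**Lemma A2.** *Let $0\le s\le1$. Suppose $\|\phi(\cdot,u)\|_{\rm Lip}\lesssim1$ and*
$$\|\phi(\cdot,u)-\phi(\cdot,u')\|_{\rm Lip}\lesssim|\Lambda(w(u))-\Lambda(w(u'))|^s.$$
*Then $\|(\mathrm{Id}-P_M)\cdots(\mathrm{Id}-P_1)\phi\|_{1/s}\lesssim K^{-s}$, where $1/0=\infty$.*

*Proof.* Let $\delta_j(u)$ be the oscillation of $\Lambda\circ w$ on the level-$j$ group containing $u$, and set $\delta_0=1$. Then $\delta_j\le\delta_{j-1}$. By monotonicity the oscillations at one level sum to at most one, so $\|\delta_j^s\|_{1/s}\le b^{-js}$.

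Let $E_j$ be conditional expectation given $z$ and the level-$j$ group, with $E_0=0$. Put $\rho_j=\phi-E_j\phi$. For $j\ge1$,
$$\rho_j(z,u)=\frac{\int\{\phi(z,u)-\phi(z,u')\}f(z\mid u')\,\mu(du')}{\int f(z\mid u')\,\mu(du')},$$
where both integrals are over the group of $u$. Submultiplicativity and $f\ge1/L$ give $\|\rho_j(\cdot,u)\|_{\rm Lip}\lesssim\delta_j(u)^s$. This bound also holds for $j=0$.

The groups are nested, so $E_j\rho_{j-1}=\rho_{j-1}-\rho_j$. Since $P_jE_j=P_j$,
$$(\mathrm{Id}-P_j)\rho_{j-1}=\rho_j+\zeta_j,\qquad\zeta_j=(\mathrm{Id}-P_j)E_j\rho_{j-1}.$$
On a cell of $\mathcal G_j$, the function $E_j\rho_{j-1}$ is constant in $u$ and has Lipschitz constant $\lesssim\delta_{j-1}^s$ in $z$. Therefore $|\zeta_j|\lesssim b^{j-M-1}\delta_{j-1}^s$.

Each $\mathrm{Id}-P_j$ has norm at most two on every $L^p$. Iterating the last display bounds the required norm by a constant times
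$$b^{-Ms}+\sum_{j=1}^Mb^{j-M-1}b^{-(j-1)s}\le(M+1)b^{-Ms}.\qquad∎$$

If $\Gamma_j>2L$ on $C$, then $N_C<nQ(C)/2$. This happens for some cell with probability $O(Ne^{-cb})$. We may therefore replace $\Gamma_j$ by $\min\{\Gamma_j,2L\}$ in the analysis. Write $\bar m=\mathbb E\hat m$ and $\bar g=\mathbb E\hat g$.

**Lemma A3.** *Under Assumptions 1 and 2:*

*(a) $\|\bar m\|_\infty+\|\hat g\|_\infty\lesssim1$, $\ \|\bar m-m\|_{1/\beta}\lesssim K^{-\beta}$, and $\|\bar g-g\|_{1/\alpha}\lesssim K^{-\alpha}$.*

*(b) $\mathbb E\|\hat m-m\|^2+\mathbb E\|\hat g-g\|^2\lesssim1$, and this sum tends to zero for each fixed law.*

*(c) For deterministic $\phi$ with $\|\phi\|_\infty\lesssim1$ and every $y\ge1$,*
$$N\operatorname{Var}\langle\phi,\hat g\rangle\lesssim\|\phi\|^2,\qquad N\operatorname{Var}\langle\phi,\hat m\rangle\lesssim y^2\|\phi\|^2+\mathbb E[Y^2\mathbb I\{|Y|>y\}]+b^{-1}.$$

*Proof.* We begin with a single batch. Let $\tilde P_j$ be $P_j$ multiplied on each cell by $\mathbb P(N_C>0)=1-O(e^{-cb})$. Then $\mathrm{Id}-\tilde P_j$ is a self-adjoint $L^2$ contraction with $L^\infty$ norm at most two. For square-integrable $V$,
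$$\mathbb ER_j[V]=\tilde P_j\mathbb E[V\mid Z,U],\qquad\operatorname{Var}\langle\phi,R_j[V]\rangle\lesssim N^{-1}\mathbb E_Q[(P_j\phi)^2V^2].\tag{A.1}$$

To prove the variance bound, condition on the cell labels and write $\phi_C$ for the value of $P_j\phi$ on $C$. The expected conditional variance is
$$\sum_C\phi_C^2Q(C)^2\operatorname{Var}(V\mid C)\,\mathbb E\frac{\mathbb I\{N_C>0\}}{N_C},$$
and the last factor is at most $2/(nQ(C))$. The conditional mean is $\sum_C\phi_CQ(C)\mathbb E[V\mid C]\,\mathbb I\{N_C>0\}$. Its standard deviation is at most $e^{-cb}\mathbb E_Q|(P_j\phi)V|$. This proves (A.1).

For $\Gamma_j$, the binomial identity
$$\mathbb E\frac{n+1}{N_C+1}=\frac{1-(1-Q(C))^{n+1}}{Q(C)}$$
and the truncation bound give $\mathbb E\Gamma_j=P_jg+O(Ne^{-cb})$ uniformly. The truncated $\Gamma_j$ is Lipschitz in $N_C$ with constant $O(b^{M+1}/n)$. Moving one observation from $x$ to $x'$ therefore changes $\langle\phi,\Gamma_j\rangle$ by $O\big((|P_j\phi(x)|+|P_j\phi(x')|)/n\big)$. The Efron–Stein inequality yields
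$$\operatorname{Var}\langle\phi,\Gamma_j\rangle\lesssim\|\phi\|^2/N.\tag{A.2}$$
Summing (A.1) and (A.2) over $\phi=\mathbb I_C/\sqrt{Q(C)}$ gives
$$\mathbb E\|R_j[V]-\mathbb ER_j[V]\|^2\lesssim\mathbb E_Q[V^2]/b,\qquad\mathbb E\|\Gamma_j-\mathbb E\Gamma_j\|^2\lesssim1/b.\tag{A.3}$$

Let $\eta_j$ and $\eta_j'$ be $\hat m_j$ and $\hat g_j$ minus their conditional means given the earlier batches. Then
$$\hat m_j-m=(\mathrm{Id}-\tilde P_j)(\hat m_{j-1}-m)+\eta_j,$$
$$\hat g_j-g=(\mathrm{Id}-\tilde P_j)(\hat g_{j-1}-g)+\eta_j'+O(Ne^{-cb}),$$
where the last term is deterministic.

(a) Induction shows that all $\mathbb E\hat m_j$ and $\hat g_j$ are bounded. Take expectations in the recursions and replace $\tilde P_j$ by $P_j$, at a uniform cost $O(Ne^{-cb})$. Now apply Lemma A2 to $m$ with $s=\beta$ and to $g$ with $s=\alpha$. The function $g=1/f$ inherits the required bounds from $f$.

(b) Induction with (A.3) gives $\mathbb E\|\hat m_j-\mathbb E\hat m_j\|^2+\mathbb E\|\hat g_j-\mathbb E\hat g_j\|^2\lesssim1/b$. By contraction, $\|\bar m-m\|\le\|(\mathrm{Id}-P_1)m\|+o(1)$, and likewise for $g$. These norms tend to zero, because the cells of $\mathcal G_1$ have diameter $O(1/b)$ and continuous functions are dense in $L^2$.

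(c) Put $\phi_j=(\mathrm{Id}-\tilde P_{j+1})\cdots(\mathrm{Id}-\tilde P_M)\phi$. These functions are bounded and satisfy $\|\phi_j\|\le\|\phi\|$. The terms of $\langle\phi,\hat m-\bar m\rangle=\sum_j\langle\phi_j,\eta_j\rangle$ are martingale differences. By (A.1),
$$N\operatorname{Var}\langle\phi,\hat m\rangle\lesssim\sum_j\mathbb E\,\mathbb E_Q[(P_j\phi_j)^2(Y-\hat m_{j-1})^2].$$
Split $Y$ according to whether $|Y|\le y$, and split $\hat m_{j-1}$ into its bounded mean and its fluctuation. This gives the bound for $\hat m$. The same argument, with (A.2) and the boundedness of $\hat g_{j-1}$, gives the bound for $\hat g$. ∎

### Appendix A.2 Proofs of Results in Section 4

*Proof of Theorem 1.* We allow any uniformly bounded weight $\hat\nu$ computed from batch $0$ with $\mathbb E\|\hat\nu-\nu\|^2\to0$. This includes $\hat\nu=\nu$.

Fix an evaluation fold. By (1), $\int\hat\nu m\,dz=\tau$, so
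$$\hat\psi-\psi=\int\hat\nu(\hat m-m)\,dz+\hat\nu\hat g(m-\hat m)+(\hat\nu\hat g-\nu g)(Y-m).$$
The first two terms tend to zero in mean square by Lemma A3. In the third, a bounded factor tending to zero in probability multiplies a fixed square-integrable variable. Hence
$$\mathbb E(\hat\psi-\psi)^2\to0.\tag{A.4}$$

Given the batches, the mean of $W(\hat\psi-\psi)$ is $\langle\chi(\hat g-g),m-\hat m\rangle$, where $\chi=w(u)\hat\nu\,du/d\mu$ is bounded. This mean equals
$$\langle\chi(\bar g-g),m-\bar m\rangle+\langle\chi(m-\bar m),\hat g-\bar g\rangle+\langle\chi(\hat g-g),\bar m-\hat m\rangle.\tag{A.5}$$
The functions $\hat\nu,\hat g,\hat m$ are independent, and we bound the three terms in turn.

* By Hölder's inequality and Lemma A3(a), the first term is $O(K^{-\gamma})$. This is $o(N^{-1/2})$ because $\gamma M/(M+2)>1/2$.
* By Lemma A3(c), the second term has second moment $\lesssim\|m-\bar m\|^2/N=o(1/N)$.
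* Conditioning on $(\hat\nu,\hat g)$ shows that $N$ times the second moment of the third term is
$$\lesssim y^2\,\mathbb E\|\hat g-g\|^2+\mathbb E[Y^2\mathbb I\{|Y|>y\}]+b^{-1}.$$
This tends to zero on letting $N\to\infty$ and then $y\to\infty$.

By (A.4), the fold average of $W(\hat\psi-\psi)$ differs from (A.5) by $o_p(N^{-1/2})$. Summing over the three folds gives
$$\hat\Delta-\Delta=\frac1N\sum_{i=1}^N\frac{W_i(\psi_i-\Delta)}{\mathbb E[W]}+o_p(N^{-1/2}).\tag{A.6}$$
The summands are i.i.d. with mean zero and variance $V_\nu$, which proves the central limit theorem.

Finally, (A.4) gives $N^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_p(1)$. The law of large numbers and the Cauchy–Schwarz inequality then give $N\widehat{\rm se}^2\to V_\nu$ in probability. ∎

*Proof of Theorem 2.* For bounded $V$, (A.1) and (A.3) show that $\mathbb E\|R_1[V]-\mathbb E[V\mid Z,U]\|_1\to0$. Since $\mathbb E\|R_1[V]\|_1\le\mathbb E_Q|V|$, truncation extends this to integrable $V$, including $Y$ and $Y^2$.

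The mean of $\hat f$ is the cell average of $f$ under $dz\otimes\mu$, and its pointwise variance is $O(1/b)$. Hence $\hat v\to v$ in measure, jointly in the sample and the argument. Clipping gives $\mathbb E\|\hat\nu-\nu^*\|^2\to0$, so the preceding proof applies. As $\nu^*$ is even,
$$\int\nu^{*2}v\,dz=\int\nu^{*2}\,\frac{v(z,w)+v(-z,w)}2\,dz=\frac1{I(w)}.$$
Thus $V_{\nu^*}=V_{\rm eff}$.

For efficiency we use [20, Theorem 25.20 and Lemma 25.23]. Suppose a functional is differentiable along a linear space of scores, with a gradient $\Phi$ in the $L^2$ closure of that space. Then the limit law of every regular estimator is a convolution with $\mathcal N(0,\mathbb E\Phi^2)$, and an estimator with influence function $\Phi$ is regular. In view of (A.6), we verify these hypotheses for
$$\Phi=W\{\tau(W)-\Delta+\nu^*g\,\varepsilon\}/\mathbb E[W].$$

Let $\varepsilon_y$ be $\varepsilon$ clipped to $[-y,y]$. On the window put
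$$\xi_y=\frac{\varepsilon_y-\mathbb E[\varepsilon_y\mid Z,W]}{\mathbb E[\varepsilon\varepsilon_y\mid Z,W]},$$
and set $\xi_y=0$ elsewhere. By uniform integrability and $\sigma^2\ge v_-/L$, the variable $\xi_y$ is bounded for large $y$ and tends to $\varepsilon/\sigma^2$ in $L^2$. It has conditional mean zero, and $\mathbb E[Y\xi_y\mid Z,W]=1$ on the window.

Let $\zeta(W)$ be bounded with mean zero. Let $d(z,w)$ be a polynomial whose even part in $z$ is a function $d_0(w)$ of $w$ alone. For small $|t|$, multiply the law of the data by $(1+t\zeta)(1+t\,d\,\xi_y)$. This leaves $f$ unchanged and replaces $m$ by $m+td$. The path stays in the model after enlarging $L$ and replacing $\Lambda(w)$ by $(\Lambda(w)+w)/2$. Finite sums of terms $d\,\xi_y$ are equally admissible, so the scores form a linear space.

The derivative of $\Delta$ along the path is
$$\frac{\mathbb E[W(\tau-\Delta)\zeta]+\mathbb E[Wd_0(W)]}{\mathbb E[W]}=\mathbb E[\Phi\,(\zeta+d\,\xi_y)].$$
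Thus $\Phi$ is a gradient.

The bounded function $d^*=w\nu^*v$ has even part $w/I(w)$, so it is an $L^2$ limit of admissible polynomials. Since $d^*\varepsilon/\sigma^2=W\nu^*g\,\varepsilon$, the gradient lies in the closure of the scores. ∎

### Appendix A.3 Proofs of Results in Section 5

*Proof of Proposition 1.* Lemma A1 applies because $N/K\ge1/h$. Norms and inner products now refer to $\lambda$. We have $\mathbb E_Q[\omega\phi(T,U)]=\int\phi\,d\lambda$ and $\omega\lesssim1/h$. The projection kernel satisfies
$$\Pi(x,x)\le\sum_j2^jK_j\lesssim K,\qquad\int|\Pi(x,x')|\,\lambda(dx')\le J+1.\tag{A.7}$$

(1) *Approximation.* On $[0,h]$, use the submultiplicative norm $\sup|\phi|+h\operatorname{Lip}(\phi)$. Suppose $\phi(\cdot,u)$ has this norm at most $S$, with increments in $u$ at most $S|\Lambda(w(u))-\Lambda(w(u'))|^s$, where $s\le1/2$. We have
$$\phi-\Pi\phi=\sum_{j\le J}D_j(\mathrm{Id}-B_j)\phi+\sum_{j>J}D_j\phi.$$
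The operator $D_j$ contributes a factor $O(2^{-j})$. The oscillation of $\Lambda\circ w$ over the groups of $B_j$ has mean at most $1/K_j$. By Jensen's inequality,
$$\|\phi-\Pi\phi\|\lesssim S\Big(\sum_{j\le J}2^{-j}K_j^{-s}+2^{-J}\Big)\lesssim SK^{-s},\qquad\|\Pi\phi\|_\infty\lesssim S.\tag{A.8}$$

The functions $a,r,q$ vanish at $t=0$, and $1-r^2$ is bounded away from zero. Thus (A.8) applies to $\tau,a,q,e$, with $(S,s)$ equal, up to constants in $S$, to $(1,\beta)$, $(h,\beta)$, $(h,\alpha)$, $(h^2,\alpha)$ respectively.

(2) *Mean errors.* A dot denotes an estimate minus its target, and a subscript denotes the iteration. Since $q=r(1+e)$ and $e=rq$,
$$\mathbb E\dot\tau_i=(\Pi\tau-\tau)-\Pi(r\,\mathbb E\dot a_{i-1}),\qquad\mathbb E\dot a_i=(\Pi a-a)-\Pi(r\,\mathbb E\dot\tau_i),$$
$$\mathbb E\dot q_i=(\Pi q-q)+\Pi(r\,\mathbb E\dot e_{i-1}),\qquad\mathbb E\dot e_i=(\Pi e-e)+\Pi(r\,\mathbb E\dot q_i).$$
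Here $|r|\lesssim h$, $\|\dot a_0\|\lesssim h$ and $\|\dot e_0\|\lesssim h^2$. Each iteration multiplies the inherited error by $O(h^2)$, and $h^{2k}\le1/N$. The final errors therefore satisfy
$$\|\mathbb E\dot\tau\|\lesssim K^{-\beta},\quad\|\mathbb E\dot a\|\lesssim hK^{-\beta},\quad\|\mathbb E\dot q\|\lesssim hK^{-\alpha},\quad\|\mathbb E\dot e\|\lesssim h^2K^{-\alpha}.\tag{A.9}$$

(3) *Fluctuations.* We show by induction that every fitted function $F$ satisfies
$$\sup_x\mathbb EF(x)^2\lesssim1,\qquad\operatorname{Var}\langle\phi,F\rangle\lesssim\|\phi\|^2/(Nh).\tag{A.10}$$
Each update has the form $F=\hat\Pi[V_0\pm AF_0]$, where $V_0\in\{Y,AY,A,0\}$ and $F_0$ is an earlier fit or zero. Given $(T,U)$, the response has bounded second moment after averaging over the earlier batches. The expected conditional variances of $F(x)$ and $\langle\phi,F\rangle$ are therefore $O(\Pi(x,x)/(Nh))=O(1)$ and $O(\|\Pi\phi\|^2/(Nh))$.

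The conditional mean of $F$ is $\Pi\,\mathbb E[V_0\mid T,U]\pm\Pi(rF_0)$. Its first term is bounded by (A.8) with $s=0$. By (A.7), its second term has pointwise root mean square $O(h(J+1))=O(1)$. It adds $\operatorname{Var}\langle r\Pi\phi,F_0\rangle$ to the variance of $\langle\phi,F\rangle$. This completes the induction.

(4) *Risk.* By (4), the mean of $W(\tilde\psi-\Delta)$ given the batches is
$$\int\chi\{\dot q(\dot a+r\dot\tau)-\dot e(\dot\tau+r\dot a)\}\,d\lambda,\qquad\chi=w(u)\,du/d\mu.\tag{A.11}$$
The pairs $(\hat q,\hat e)$ and $(\hat\tau,\hat a)$ are independent. By (A.9) and the Cauchy–Schwarz inequality, (A.11) has expectation $O(h^2K^{-\gamma})$.

Each term of (A.11) has the form $\langle\chi'F,F'\rangle$, where $\chi'$ is bounded and $F,F'$ are independent and satisfy (A.10). Its variance is
$$\mathbb E\operatorname{Var}(\langle\chi'F,F'\rangle\mid F)+\operatorname{Var}\langle\chi'\mathbb EF',F\rangle\lesssim1/(Nh).$$
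The same independence and (A.10) give $\mathbb E\tilde\psi^2\lesssim1/h$. Averaging over the evaluation fold thus adds variance $O(1/(Nh))$.

With probability $1-O(1/N)$, the coupling of Lemma A1 succeeds and $\sum_iW_i\ge N/(2L)$. Clipping controls the complementary event. This proves the first claim.

For a fixed law arising from (S1)–(S3), Lemma 1 gives $a(t,u)=ta'(0,u)+O(h^2)$. For each fixed $j$ and bounded $\zeta(u)$, we have $\|(\mathrm{Id}-B_j)\zeta\|\to0$. Dominated convergence in the expansion of step (1) gives $\|\tau-\Pi\tau\|=o(1)$ and $\|a-\Pi a\|=o(h)$. Step (2) now gives $\|\mathbb E\dot\tau\|=o(1)$ and $\|\mathbb E\dot a\|=o(h)$. Hence (A.11) has expectation $o(h^2)$. ∎

*Proof of Theorem 3.*

(1) *Upper bounds.* For $\gamma<1/2$, apply Proposition 1 with
$$h=N^{-(1-2\gamma)/(5-2\gamma)}.\tag{A.12}$$
Both terms are then of order $N^{-2/(5-2\gamma)}$. The class grows when its exponents decrease, which gives the upper bound at $\gamma=1/2$.

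For $\gamma>1/2$, use Algorithm 1 with $\nu\equiv1/2$, clipped to $[-L,L]$. Uniformly over the class, Lemma A3 with $y=1$ shows that $\mathbb E\hat\psi^2\lesssim1$ and that (A.5) has second moment $O(1/N)$. Treating the exceptional events as above gives risk $O(N^{-1/2})$.

(2) *Parametric lower bound.* Take $W=1$, $Z$ uniform on $[-1,1]$, and an independent $Y\in\{-1,1\}$ with mean $\pm cN^{-1/2}$. The two-point testing bound gives $\mathcal R_N\gtrsim N^{-1/2}$ for every $\gamma$.

(3) *Two mixtures.* Let $\gamma<1/2$ and take $h$ from (A.12). Put $K=\lceil C_0Nh\rceil$ for a large constant $C_0$. Let $t_j=2^jh$, where $j$ ranges over the nonnegative integers with $t_j\le1$.

Choose a smooth $\varphi\ge0$, supported on $[1,4]$, with $\sum_{j\in\mathbb Z}\varphi(2^{-j}t)^2=1$ for $t>0$. It is obtained by normalizing a smooth bump that is positive on $(1,4)$. Put $\varphi_j(t)=\varphi(t/t_j)$. At most two of these functions are nonzero at any point, and $\sum_j\varphi_j^2=1$ on $[2h,1]$.

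At level $j$, divide $(0,1)$ into $8^jK$ equal intervals. Give all intervals at all levels independent uniform signs, and let $\xi_j(u)$ be the sign of the level-$j$ interval containing $u$. For a small constant $c>0$, set
$$a_j=c\,t_j2^{-j(1-2\gamma)}(16^jK)^{-\beta},\qquad r_j=c\,t_j2^{-j(1-2\gamma)}(16^jK)^{-\alpha}.$$
The product does not depend on $j$:
$$a_jr_j=\epsilon:=c^2h^2K^{-\gamma}.\tag{A.13}$$
Define $a(t,u)=\sum_ja_j\varphi_j(t)\xi_j(u)$ and $r(t,u)=\sum_jr_j\varphi_j(t)\xi_j(u)$ for $t\ge0$, and extend both as odd functions.

Under the two priors, labelled $\pm$, let $U$ be uniform and $Y\in\{-1,1\}$, with
$$f(z\mid u)=\frac{1+r(z,u)}2\quad(|z|\le1),\qquad m(z,u)=\pm\{a(z,u)-\epsilon\},$$
$$W=\frac{1+\ell(U)}2,\qquad\ell(u)=\sum_j\frac{\lfloor8^jKu\rfloor}{2\cdot16^jK}\in[0,1].$$
The value of $W$ identifies the interval containing $U$ at every level. Hence $f$ and $m$ are functions of $(z,W)$. Every law in either prior has $\pi_t(w)=t$, and $\Delta=\mp\epsilon$.

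Take $\Lambda(w)=(2w-1)_+$. If $\xi_j(u)\ne\xi_j(u')$, then $|\ell(u)-\ell(u')|\ge(2\cdot16^jK)^{-1}$. Moreover,
$$\|a_j\varphi_j\|_{\rm Lip}\lesssim c(16^jK)^{-\beta},\qquad\|r_j\varphi_j\|_{\rm Lip}\lesssim c(16^jK)^{-\alpha}.$$
At most two bumps overlap. For small $c$, all these laws therefore belong to $\mathcal P_{\alpha,\beta}$ and satisfy $|r|,|m|\le1/2$.

(4) *Comparison within a component.* Reveal the $U_i$, which can only help the estimator. The pairs $(T_i,U_i)$ are uniform on the unit square under every law, and we condition on them.

Join two observations if, for some $j$, both $T$-coordinates lie in $(t_j,4t_j)$ and both $U$-coordinates lie in the same level-$j$ interval. Distinct connected components involve disjoint signs, so both mixtures factor over components.

For a component of size $s$, the densities of $(A_i,Y_i)_i$ relative to the uniform law are
$$\mathcal L_\pm=\mathbb E_\xi\prod_{i=1}^s\{1+A_ir(T_i,U_i)\}\big[1\pm Y_i\{A_ia(T_i,U_i)-\epsilon\}\big]\ge4^{-s}.$$
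Expand the product into at most $12^s$ monomials, each with factors bounded by one. Only monomials with an odd number of factors $Y_i$ contribute to $\mathcal L_+-\mathcal L_-$.

Each of these has mean at most $\epsilon$ in absolute value. This is immediate if it contains the factor $\epsilon$. Otherwise some sign, say at level $j$, occurs an odd number of times among the factors taken from $a$. The mean then vanishes unless that sign also occurs in a factor taken from $r$. In that case the monomial contains $a_jr_j=\epsilon$.

It follows that $|\mathcal L_+-\mathcal L_-|\le2\cdot12^s\epsilon$. The squared Hellinger distance for the component is therefore at most $576^s\epsilon^2$. For a singleton with $T\ge2h$ it is zero, because
$$\mathcal L_+-\mathcal L_-=2Y\Big(\sum_ja_jr_j\varphi_j(T)^2-\epsilon\Big)=0.$$

(5) *Counting components.* A new observation is adjacent to any given point with probability at most $\sum_j3t_j/(8^jK)\le4h/K$. Two independent observations are adjacent with probability at most $\sum_j9t_j^2/(8^jK)\le18h^2/K$.

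Every component contains a spanning tree. By Cayley's formula and successive removal of leaves, the expected number of components of size $s\ge2$ is at most
$$\binom Ns s^{s-2}\,\frac{18h^2}K\Big(\frac{4h}K\Big)^{s-2}\le5Nh\,3^s\Big(\frac4{C_0}\Big)^{s-1}.$$
The expected number of observations with $T<2h$ is $2Nh$. Squared Hellinger distance is subadditive over products. Averaging over the common design, its value between the two mixtures is at most
$$Nh\epsilon^2\Big\{2+5\sum_{s\ge2}1728^s(4/C_0)^{s-1}\Big\}\lesssim Nh\epsilon^2\lesssim c^4,$$
provided $C_0$ is large.

For small $c$, the total variation distance is at most $1/2$. The two targets differ by $2\epsilon$, so
$$\mathcal R_N\ge\epsilon/2\asymp N^{-2/(5-2\gamma)}.$$

(6) *Laws arising from (S1)–(S3).* Multiply every $a_j$, and hence $\epsilon$, by $h$, and now take $h=N^{-(1-2\gamma)/(7-2\gamma)}$. Since $h\le t_j$, the second derivative of $a$ is uniformly bounded. We still have $Nh\epsilon^2\lesssim c^4$, so steps (4) and (5) give a lower bound of order $\epsilon\asymp N^{-3/(7-2\gamma)}$.

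To realize these laws in the original model, take $X=W$. With $z=\log(s_1/s_2)$, set
$$\mu^{\rm test}(s_1,s_2,x)=\pm\{a(z,x)/2-\epsilon\},\qquad\mu^{\rm control}(s_1,s_2,x)=\mp a(z,x)/2.$$
Let the control log-CPX equal its conditional mean, and let the test log-CPX exceed it by $Y$. Since $a$ is odd, (S1) holds with $\Delta(x)=\mp\epsilon$. Conditions (S2) and (S3) hold with constants independent of $N$. ∎
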